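# Ride Sharing Games with One Vehicle Simulate All Finite Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Iwase and Shiga introduced ride sharing games and gave five assumptions intended to guarantee convergence to a pure Nash equilibrium (pNE). We show how little structure remains when these assumptions are relaxed. With suitably designed action sets and a long enough day, every finite game with rational costs is, up to a positive affine change of costs, a ride sharing game with one vehicle on a single road. If only the fifth assumption is dropped, every such game can still be embedded in their four-node network, preserving its pNE up to permutations of the players. Deciding whether a pNE exists is NP-complete in both settings, and deciding the finite improvement property is PSPACE-complete in the first. A representation also exists under free route choice, using a designed network and tie-breaking rule and additional players who each have one feasible trip. Finally, we give a game that satisfies all five assumptions and has an improvement cycle.

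## 1 Introduction

A shared vehicle connects the decisions of people who never travel together. Whether a commuter finds a car in the evening depends on who took it in the afternoon, and that depends on who fetched it in the morning. An operator who wants to predict or coordinate such users needs to know whether their choices settle down.

Iwase and Shiga [1] formulated this situation as a ride sharing game. Players choose round trips, vehicles follow demand, and a road costs less to a player who rides than to one who walks. If a vehicle were available on every road at all times, this would be a congestion game, with a potential for any choice of action sets. The only new ingredient is that a vehicle must be brought to the place where it is used.

This study determines how much that ingredient can do. A single vehicle can record, through its position, whether a given combination of strategies is being played. It can then reward a chosen player with a ride. This is enough to reproduce any finite game.

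### 1.1 Related work

Rosenthal [2] proved that congestion games have a pure Nash equilibrium (pNE). Monderer and Shapley [3] studied the finite improvement property (FIP) and showed that every finite exact potential game is a congestion game.

The main result of [1], its Theorem 3, asserts the FIP under five assumptions H1–H5, which we recall below. Its Theorem 4 observes that they are not necessary and suggests relaxing them. That paper and its companion [4] also give an example in which signaling improves efficiency. Later studies of shared rides address cost splitting [5] and truthful mechanisms [6] in different models.

The closest representation theorems are due to Monderer [7] and Milchtaich [8]. Monderer represents every finite game as a congestion game with player-specific costs. Milchtaich does so on networks, using either player-specific costs or weights. In these results the resources and their cost functions depend on the game. Our first two constructions use unweighted players, a fixed network and one fixed cost function.

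In routing games over time with queues, a pNE may fail to exist and its existence is hard to decide [9, 10]. Those works transmit externalities through players who have a single route, a device we borrow for free route choice. Treating the vehicle's position as a small memory is inspired by bounded-width branching programs [11]. Hardness of equilibrium existence and convergence is known for other succinct games [12, 13, 14], and the auxiliary games in our complexity proofs follow that literature.

### 1.2 Our contributions and paper structure

We prove three representation theorems, all with one vehicle and enough seats.

- On two nodes, every finite game with rational costs is represented with no additional players or strategies (Theorem 2). This holds for every deterministic allocation that moves the vehicle with some player and looks only at local head counts.
- On the four-node network of [1], every such game is embedded in a game satisfying H1–H4, with the same pNE up to permutations of the players (Theorem 3).
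- If players may take any round trip through their own destinations, every finite game is represented up to strictly dominated trips and additional players with one feasible trip (Theorem 6). Here we choose the network, edge lengths and tie-breaking.

The first two theorems use designed action sets and a day whose length depends on the game. They imply that, unless P = NP, no condition checkable in polynomial time characterizes the games with a pNE among those satisfying H1–H4 (Theorem 5). We do not settle whether three nodes suffice in Theorem 3, or what happens under free route choice when all players share a home and a destination.

Section 2 gives the models. Section 3 contains the results and proofs. Section 4 gives two small examples, the second of which contradicts the potential function claimed in [1].

## 2 The Models

### 2.1 Ride sharing games

We use the model of [1] with one vehicle. It has the following elements.

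- There are $N\ge2$ players and a simple directed graph with a loop at each node.
- A *trip* is a closed walk with $T-1$ edges from the player's home. Each edge takes one period, and taking a loop means waiting. Player $i$ chooses a trip from an action set $\mathcal A_i$.
- The vehicle has $w\ge N$ seats and a given initial node. An *allocation* determines which edge it takes in each period, and all players on that edge ride.
- A player on edge $e$ pays $c_e(m)$ if he is one of $m$ riders, and $c_e(0)$ if he is without the vehicle. His cost $c_i$ is the sum over the day.

An allocation is *count-based* if it behaves as follows. An unattended vehicle stays where it is. Otherwise it takes an edge used by some player, selected by a fixed function of its node and the numbers of players on the outgoing edges, loop included. Thus, once the vehicle has been picked up, it is always with some player.

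With one vehicle, the *first-fit linear allocation* of [1] selects the edge with the most players. Ties are left unspecified there. We break them by a fixed ranking of the outgoing edges at each node, which makes this allocation count-based.

Costs are *uniform* if loops are free and all other edges have the same cost function, with
$$c(0)>c(1)\ge\dots\ge c(N)\ge0 .$$
We write $\delta=c(0)-c(1)$. The *standard* costs, used in Sections 4.1–4.3 of [1], are the uniform costs $c(m)=1/(m+1)$. A *lap* is a walk along a road and back.

The assumptions of [1] are these.

- **H1:** All players have the same action set.
- **H2:** There is one vehicle.
- **H3:** $N\le w$.
- **H4:** The allocation is first-fit linear.
- **H5:** The game has a disjoint set of necessary and sufficient paths.

A path $r$ is *necessary* if, whenever the vehicle travels along it, trips containing $r$ cost no more than trips that do not. It is *sufficient* if a trip on which the player rides exactly $r$ costs no more than one on which he does not ride exactly $r$. Both comparisons keep the other players' trips fixed. H2 and H3 hold throughout this paper.

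### 2.2 Basic notions of finite games

A finite game $\Gamma$ has $N\ge2$ players, strategy sets $S_i$ and costs $u_i(s)$. An *improvement* is a unilateral change that strictly lowers the mover's cost. A pNE is a profile with no improvement. The game has the FIP if it has no infinite sequence of improvements [3]. A finite game with an ordinal potential has the FIP. We write $[P]$ for $1$ if the statement $P$ holds and $0$ otherwise.

**Definition 1 (Representation).** A ride sharing game with $N$ players *represents* $\Gamma$ if there are bijections $a_i:S_i\to\mathcal A_i$ and constants $\alpha>0$, $\beta_i$ such that
$$c_i(a_1(s_1),\dots,a_N(s_N))=\alpha u_i(s)+\beta_i\qquad\text{for all }i,s .$$

A representation preserves improvements and all pure, mixed and correlated equilibria.

### 2.3 Signaling on Bayesian ride sharing games

In a Bayesian game the costs depend on a state $\theta$, about which player $i$ has a prior $p_i$. For us the state is the initial location of the vehicle. A mediator observes $\theta$, draws a profile $a$ with probability $\sigma(a\mid\theta)$, and privately recommends $a_i$ to player $i$. The policy $\sigma$ is *incentive compatible* if, for all $i$, $a_i$ and $b_i$,
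$$\sum_{\theta,a_{-i}}p_i(\theta)\,\sigma(a\mid\theta)\,\bigl(c_i(a\mid\theta)-c_i(b_i,a_{-i}\mid\theta)\bigr)\le0. \tag{1}$$

## 3 Result

We begin with two failures that already occur in small games.

**Theorem 1.** *With standard costs and loops ranked last, there is a two-player game on three nodes that satisfies H1–H4 and has no pNE. There is also a two-player game on four nodes that satisfies H1–H5 and has an improvement cycle.*

*Proof.* See Sections 4.1 and 4.2. ∎

We next build arbitrary games on a two-way road with ends $h$ and $\bar h$. Until the end of Corollary 1, costs are uniform and the allocation is any count-based one.

**Definition 2 (Segment).** A *segment* assigns to each strategy of each player a closed walk from $h$ on this road. All the walks have the same duration, and their costs are evaluated with the vehicle starting at $h$.

A segment ends with all players at $h$, hence with the vehicle at $h$. Segments can therefore be concatenated, and their costs add.

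**Lemma 1.** *Fix a player $j$. Let $j$ choose a bit $y$, and let each $i\ne j$ choose a bit $x_i$. There is a segment of duration $O(N)$ in which player $i$ pays*
$$R_i(x)+[i=j]\cdot2y\Bigl(c(0)-\delta\prod_{k\ne j}x_k\Bigr), \tag{2}$$
*where $R_i$ does not depend on $y$.*

*Proof.* Call the players other than $j$ the *pool*. The segment has three steps.

*Step 1.* We leave $j$ alone with the vehicle. Suppose $m\ge2$ players, including $j$, are at the vehicle's node. Let one of them cross and $m-1$ wait. These counts determine the vehicle's edge, and we assign the players so that $j$ takes that edge. The players at the other node move to the head of the edge that was not selected. Now $j$ has the vehicle and fewer companions. After at most $N-1$ periods he is alone. None of these moves depends on a bit.

*Step 2.* We spend two periods on each $i\ne j$ in turn. At the start, $j$ is alone at a node $v$ and the pool is at the other node. Let $v'$ be the node to which the vehicle goes when exactly two players are with it at $v$ and they separate.

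In the first period everyone waits, except that $i$ crosses to $v$ if $x_i=0$. In the second period all pool players go to $v'$ and $j$ goes to the other node, crossing or waiting as needed. The final positions do not depend on $x_i$, so each walk depends only on its owner's bit.

If $x_i=1$, then $j$ and the pool do not meet, and the vehicle stays with whoever had it. If $x_i=0$, then after the first period the vehicle is either at $v$ with $i$ and $j$, or with the rest of the pool. In both cases it then goes to $v'$ with the pool. Hence $j$ has the vehicle after Step 2 if and only if every $x_i$ equals $1$.

*Step 3.* In one period, $j$ goes to $h$ and the pool goes to $\bar h$. In the next two periods the pool crosses to $h$ and waits. During those two periods $j$ waits if $y=0$ and makes a lap if $y=1$.

Player $j$ meets nobody before this lap ends. It therefore costs him $2c(1)$ if he has the vehicle and $2c(0)$ otherwise. No other cost depends on $y$, which gives (2). ∎

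The terms $R_i(x)$ are unwanted. We remove them by repeating the segment with the bits flipped in all possible ways.

**Lemma 2.** *Let $Z=Z_1\times\dots\times Z_N$, where $Z_i\subseteq S_i$ and at most $b$ of the inclusions are proper. For each $j$ there is a segment of duration $O(2^bN)$, called a* rebate, *in which player $i$ pays a constant minus*
$$2\delta\,[i=j]\,[s\in Z].$$
*The number of crossings made by each player is independent of his strategy. The walk of $j$ reveals whether $s_j\in Z_j$.*

*Proof.* Put $z_i=[s_i\in Z_i]$ and $I=\{i\ne j:Z_i\ne S_i\}$. For each $\omega\in\{0,1\}^I$, run the segment of Lemma 1 with $x_i=z_i\oplus\omega_i$ for $i\in I$ and $x_i=1$ for the other $i\ne j$. Use $y=z_j$ when $\omega=0$, and $y=0$ otherwise. Finally, run it once more with all $x_i=0$ and $y=1-z_j$.

As $\omega$ varies, $x$ runs through a set that does not depend on $s$. The terms $R_i$ thus sum to a constant. The remaining cost of $j$ is
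$$2z_j\Bigl(c(0)-\delta\prod_{i\ne j}z_i\Bigr)+2(1-z_j)c(0)=2c(0)-2\delta\,[s\in Z].$$
Each player uses each value of his bit a fixed number of times, so his number of crossings is fixed. The run in which $y=1$ reveals $z_j$. ∎

**Theorem 2.** *Fix uniform costs and a count-based allocation on a single two-way road. Every finite game with rational costs is represented by a ride sharing game on this road, for suitable $T$ and action sets. All players have home $h$, and the vehicle may start at either end.*

*Proof.* Choose a positive integer $\lambda$ such that all $\lambda u_j(\tau)$ are integers, and an integer $U$ larger than all of them. For each player $j$ and profile $\tau$, take $U-\lambda u_j(\tau)$ rebates for $j$ with $Z=\{\tau\}$. Call their concatenation the *segment of $\Gamma$*.

In this segment player $j$ pays $2\delta\lambda\,u_j(s)$ plus a constant. Every pair $(j,\tau)$ occurs, so different strategies give different walks. To obtain the trips, precede the segment by one lap made by everybody. This brings the vehicle to $h$ at a constant cost. ∎

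The mediator's constraints are equally unrestricted.

**Corollary 1.** *Consider a finite Bayesian game with states $1,\dots,\Theta$ and rational costs $u^\theta$. It has the same incentive compatible policies as some Bayesian ride sharing game on $\Theta+2$ nodes whose state is the initial location of the vehicle.*

*Proof.* Join new nodes $g_1,\dots,g_\Theta$ to $h$ by two-way roads, and let the vehicle start at $g_\theta$. Put $u^{\Theta+1}=0$. For $k=1,\dots,\Theta$, everybody makes a lap to $g_k$ and then follows the segment of the game $u^k-u^{k+1}$. Use the same $\lambda$ throughout.

The segments with $k<\theta$ are traveled without the vehicle, and their costs are constant by Lemma 2. The costs of the other segments telescope. Player $i$ therefore pays $2\delta\lambda\,u_i^\theta(s)+\beta_i(\theta)$, so the inequalities (1) are unchanged. ∎

We now impose H1 and H4. The difficulty is that players can copy one another. Copying lowers the cost of a ride, and two players who travel together cannot lose the vehicle to a lone player. We must nevertheless make the players distribute themselves over $N$ different *roles*, one for each player of $\Gamma$.

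We use the network of [1]: the complete graph on nodes $1,2,3,4$, with all homes at node 1 and the vehicle at node 2. Costs are uniform and the rankings are arbitrary. There will be one trip $a(i,s_i)$ for each role $i$ and each $s_i\in S_i$. In a profile, $n_i$ denotes the number of players in role $i$. The profile is *regular* if every $n_i$ equals 1.

Only role 1 will visit node 2. The schedule below prescribes the movements of roles, whether or not anyone plays them.

**Definition 3 (Transfer).** Suppose the roles are placed on nodes $1,3,4$, and call the roles at one node a *group*. In a *transfer* of role $i$, this role leaves its group and either joins another group or forms a new one. No other groups split or merge, and at most three groups result.

**Lemma 3.** *A transfer of role $i$ can be scheduled in one period so that the following holds in every profile. If the vehicle is with players in the group of $i$, it follows role $i$ if and only if $n_i$ exceeds the number of other players in that group. If it is with players in another group, it stays with them.*

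*Proof.* The graph is complete and has loops, so the new groups can be placed on nodes $1,3,4$ in any order. Send the remainder of the old group of $i$ along the highest ranked of the three available edges. The claim follows from H4. ∎

Let $K$ and $L$ be positive integers, to be fixed below. The trip $a(i,s_i)$ has five parts.

1. Role $i$ makes $(N-i)(L+K)$ laps from node 1 to node 3, and waits until role 1 has finished its laps.
2. Role 1 travels $1\to2\to3$ while the others wait. The groups are now $\{1\}$ and the *pool* $\{2,\dots,N\}$.
3. Rounds $k=N,N-1,\dots,2$ take place as described below.
4. In round 1, everybody goes to node 3, makes $L$ laps to node 4, and returns to node 1.
5. The trip follows the walk of $s_i$ in the segment of $\Gamma$, with $h=1$ and $\bar h=3$.

Round $k\ge2$ has four steps. The pool may be temporarily empty.

- **(a)** Transfer role 2 to the group of role 1. Then transfer role 1 to a new group.
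- **(b)** For $j=3,\dots,k$, make four transfers: role $j$ to the group of role 2, role 2 to the group of role 1, role 2 back to the group of role $j$, and role $j$ to the pool.
- **(c)** Transfer role 2 to the pool. Then transfer roles $2,\dots,k-1$, one at a time, from the pool to a separate common group.
- **(d)** Role 1 goes to node 2. The pool makes $L$ laps to the node that role 1 has left, while all other roles wait. Then role 1 returns, and roles $2,\dots,k-1$ rejoin the pool.

There are never more than three groups. In every round $k\ge1$, the $L$ laps are made by roles $k,\dots,N$. Call the round *served* if they are made with the vehicle.

**Lemma 4.** *Let $d\le N$ and $n_1=\dots=n_{d-1}=1$. If $n_d\ge1$, every round $k\le d$ is served. If $n_d=0$, no round $k\ge d$ is served.*

*Proof.* Suppose $n_d\ge1$. Then $n_1\ge1$, so the vehicle is fetched. Round 1 is served because everybody takes part in it.

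Let $2\le k\le d$. After (a), role 1 does not have the vehicle, since $n_1=1\le n_2$. In (b), role 2 has one player and visits role 1 only from a group $\{2,j\}$ with $n_j\ge1$. By Lemma 3, he never brings the vehicle. It is therefore in the pool after the first transfer of (c). The remaining transfers remove single players from a group containing a player of role $k$. The vehicle stays in the pool, and round $k$ is served.

Now suppose $n_d=0$. If $d=1$, nobody fetches the vehicle. If $d=2$, role 1 fetches it and then meets no player before round 1.

Let $d\ge3$, and assume role 1 has the vehicle at the start of a round $k\ge d$. This holds for $k=N$. Step (a) passes the vehicle to role 2. For each $j<d$ in (b), role 2 leaves it with role $j$ and then gets it back. For $j=d$ there is nobody to leave it with, so role 2 carries it to role 1. Since $n_1=n_2=1$, it stays with role 1 on this and every later departure of role 2 in the round. The round is not served, and role 1 has the vehicle at the start of the next one. Induction completes the proof. ∎

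**Theorem 3.** *Fix uniform costs and any rankings on the four-node network above. For every finite game $\Gamma$ with rational costs, there is a game with $N$ players that satisfies H1–H4, has action set $\{a(i,s_i)\}$, and has the following properties.*

1. *In a regular profile, the player in role $i$ pays $\alpha u_i(s)+\beta_i$, where $\alpha>0$ and $\beta_i$ are constants.*
2. *In a regular profile, any change of role strictly increases the mover's cost.*
3. *From any other profile, some sequence of at most $N^2$ improvements leads to a regular profile.*

*In particular, its pNE are exactly the pNE of $\Gamma$, each with all $N!$ assignments of players to roles.*

*Proof.* Parts 1–4 of a trip depend only on its role. In a regular profile they end with everybody and the vehicle at node 1. Part 5 then gives property 1.

Let $E$ be $c(0)$ times the number of periods outside Part 1 and outside the laps of the rounds. This number does not depend on $K$ or $L$. Choose $K$ and then $L$ so that
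$$\kappa:=2c(0)K>E,\qquad 2L\delta>N\kappa+E. \tag{3}$$
In any profile, a player in role $i$ pays
$$2c(0)NL+\kappa(N-i)-\sum_{\substack{k\le i\\ k\text{ served}}}2L\bigl(c(0)-c(n_k+\dots+n_N)\bigr)+\varepsilon, \tag{4}$$
where $0\le\varepsilon\le E$. Call the sum in (4) his *saving*. Define
$$W_d=\sum_{k=1}^d2L\bigl(c(0)-c(N-k+1)\bigr),\qquad W_0=0 .$$
By (3), $W_d-W_{d-1}>N\kappa+E$.

Suppose $n_1=\dots=n_{d-1}=1$. Then $n_k+\dots+n_N=N-k+1$ for $k\le d$. Apply Lemma 4 to $d$, and also to $d-1$ when $d>1$. For a player in a role $i\ge d$, it gives
$$\text{saving}=W_{d-1}\ \text{ if }n_d=0,\qquad \text{saving}\ge W_d\ \text{ if }n_d\ge1, \tag{5}$$
with equality in the second case when $i=d$.

For property 2, take the player in role $i$ of a regular profile. His saving is $W_i$. If he moves to a role $j<i$, it becomes $W_j<W_i$, and the second term of (4) grows by at least $\kappa>E$. If he moves to a role $j>i$, role $i$ becomes empty and his saving falls to $W_{i-1}$. This loss exceeds $N\kappa+E$, which bounds his gain from the other terms. In both cases his cost increases.

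For property 3, let $d$ be the first role with $n_d\ne1$.

- If $n_d=0$, some player has a role above $d$. Move him to role $d$. By (5), his saving rises from $W_{d-1}$ to $W_d$, so this is an improvement.
- If $n_d\ge2$, then $d<N$. Move a player from role $d$ to role $d+1$. Role $d$ remains occupied, so by (5) his saving does not fall. The second term of (4) falls by $\kappa>E$, so this is an improvement.

Neither move affects the roles below $d$, and at most $N$ moves make $n_d=1$. Repeating this proves property 3. ∎

The single road of Theorem 2 cannot be used in Theorem 3. Together with Theorem 1, the next result shows that three nodes is the smallest size at which H1–H4 with standard costs allow a game without a pNE.

**Theorem 4.** *Every game on two nodes with a common home and standard costs that satisfies H1–H4 has a pNE.*

*Proof.* Let everybody take the same trip with the smallest number $\ell$ of crossings, chosen among such trips to leave home as late as possible. If $\ell=0$ or the vehicle starts at home, each player pays $\ell/(N+1)$, the least possible cost.

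Otherwise each pays $1+(\ell-1)/(N+1)$. A deviator who walks on his first crossing pays at least this much. If he rides on his first crossing, the others have already crossed twice to fetch the vehicle. He then leaves home later than they do, so his trip has more crossings, and by parity at least $\ell+2$. At most $\ell-2$ of them are shared, so at least four cost $1/2$ or more. He pays at least $2+(\ell-2)/(N+1)$, which is no improvement. ∎

The constructions are efficient when the costs are sums of terms that each involve few players. This limits any attempt to characterize the well-behaved ride sharing games.

**Theorem 5.** *Assume H2–H4 and standard costs, with the trips of each action set listed explicitly.*

1. *Deciding whether a pNE exists is NP-complete on a single road. It is also NP-complete on the four-node network under H1.*
2. *Deciding whether the game has the FIP is PSPACE-complete on a single road.*

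*Proof.* A pNE can be verified in polynomial time. An improvement cycle can be guessed move by move in polynomial space, so the second problem is in PSPACE by Savitch's theorem.

Consider a game with binary strategies in which each cost is a sum of polynomially many terms. Suppose each term depends on at most five players and takes integer values in a fixed range. Such a term is a constant minus a sum of boundedly many indicators $[s\in Z]$, with $b\le5$ in Lemma 2. We thus obtain a segment for the game in polynomial time. To make the walks distinct, give each $j$ one more rebate for $\{s_j=0\}$ and one for $\{s_j=1\}$. The numbers $K$ and $L$ in (3) can be chosen polynomially bounded. By the proofs of Theorems 2 and 3, it suffices to prove hardness for these binary games.

For part 1, take a 3-CNF formula. Each variable is a player with cost zero. Each clause has two more players, who pay zero if the clause is true. If it is false, the first pays 1 when their bits agree and the second pays 1 when they differ. A pNE exists if and only if the formula is satisfiable.

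For part 2, take a circuit of fan-in two that computes a map $f:\{0,1\}^n\to\{0,1\}^n$ and a halting bit $\eta(X)$. It is PSPACE-hard to decide whether $\eta$ vanishes along some entire forward orbit of $f$. Indeed, let $X$ contain a configuration of a polynomial-space machine and a counter large enough for its running time. Let $f$ advance both, but reset to the initial configuration and counter zero upon acceptance. Invalid and rejecting configurations stay fixed while the counter advances. Let $\eta=1$ when the counter is full. An orbit with $\eta=0$ throughout must reset infinitely often, so one exists exactly when the machine accepts.

Create a player for each input bit $X_i$ and for each gate, including output gates $Y_1,\dots,Y_n$ and a gate for $\eta$. Add two players with bits $p$ and $q$, and call $pq$ the *phase*. A gate is *wrong* if its bit differs from the value computed from its predecessors' bits. Let $V_0$ be the number of wrong gates plus the bit of the gate for $\eta$. Let $V_1$ be the number of $i$ with $X_i\ne Y_i$. The costs are as follows.

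| Player | Cost |
|---|---|
| a gate | $[pq=00]\,[\text{the gate is wrong}]$ |
| $X_i$ | $[pq=11]\,[X_i\ne Y_i]$ |
| $p$ | $[p\ne q]\,(2V_q-1)$ |
| $q$ | $[p\ne q]$ |

These costs have the required form. Gates can improve only in phase 00, and only finitely often while that phase lasts, because the circuit is acyclic. Inputs can improve only in phase 11, each at most once while it lasts. An infinite improvement sequence therefore changes phase infinitely often.

When $p=q$, the phase can change only by a move of $p$, and only if $V_q=0$. After that move, only $q$ can improve. The phases thus eventually follow the cycle $00,10,11,01$. Each full cycle verifies $\eta(X)=0$ and replaces $X$ by $f(X)$. Conversely, an orbit with $\eta=0$ throughout yields such an infinite sequence. The FIP fails exactly when the machine accepts, and PSPACE is closed under complement. ∎

So far we have designed the action sets. Our last result removes this freedom and designs the network instead.

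**Theorem 6.** *Let $\Gamma$ be a finite game with real costs. There is a ride sharing game satisfying H2–H4, with a suitable network, rankings and costs $c_e(m)=d_e/(m+1)$, $d_e\ge0$, such that the following hold.*

1. *Each player has his own home and destination, and his action set consists of all trips that visit his destination.*
2. *Apart from the $N$ players of $\Gamma$, every player has exactly one trip.*
3. *Player $i$ of $\Gamma$ has one trip, called a* lane, *for each $s_i\in S_i$. Each of his lanes strictly dominates each of his trips that is not a lane.*
4. *When these players use lanes, player $i$ pays $u_i(s)$ plus a constant.*

*Proof.* Index the lanes by pairs $(i,s_i)$. Form a list of instructions by writing the following block for each player $j$ and each profile $\tau$:

- *give* to each lane $(i,s_i)$ with $i\ne j$ and $s_i\ne\tau_i$;
- *give* to lane $(j,\tau_j)$, and mark this instruction;
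- *take* from each lane.

Let the list have $Q$ instructions, and let the $t$-th concern lane $\ell_t$. Add one player, *courier $t$*, for each instruction.

*Network.* The nodes lie in layers $0,\dots,2Q+2$. Each home is in layer 0. Each destination is in the last layer and has an edge back to the corresponding home. All other edges, except loops, advance one layer.

A lane $\ell$ of player $i$ is a path from his home to his destination through new nodes $(\ell,1),\dots,(\ell,2Q+1)$. For $t=1,\dots,Q+1$, place a node $b_t$ in layer $2t-1$. For courier $t$, add a private path from his home to $b_t$, the edges
$$b_t\to(\ell_t,2t)\to b_{t+1},$$
and a private path from $b_{t+1}$ to his destination. Call $(\ell_t,2t)\to b_{t+1}$ an *exit*.

Set $T-1=2Q+3$, so that no trip through a destination can wait. Courier $t$ must pass through $b_t$ and $b_{t+1}$, and hence has exactly one trip. A trip of an original player is either one of his lanes or uses an exit.

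*Vehicle.* The vehicle starts at $b_1$. At $b_t$, for $t\le Q$, rank the edge of courier $t$ first. At $(\ell_t,2t)$, rank the lane edge first for a *give* and the exit first for a *take*.

Suppose the original players use the lanes of a profile $s$. No two players then share an edge. A courier who reaches $b_{t+1}$ with the vehicle passes it to the next courier, if there is one. A *give* passes it from the courier to the lane's occupant, if there is one, and a *take* does the reverse. Each block therefore starts with the vehicle held by a courier. In the block for $(j,\tau)$, player $j$ receives it at the marked instruction if and only if $s=\tau$.

*Lengths.* Choose $U\ge\max_{j,\tau}u_j(\tau)$. Give the lane edge immediately after the marked instruction for $(j,\tau)$ the length $2(U-u_j(\tau))$. Choose the lengths of the first edges of the lanes so that all lanes have the same total length $\Lambda$. Give each exit a length greater than $(N+Q+1)\Lambda$, and all remaining edges length zero.

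A lane always costs at most $\Lambda$, while an exit always costs more than $\Lambda$. This proves property 3. In the lane profile $s$, player $j$ rides alone on the marked edge for $(j,s)$ and walks on all his other edges of positive length. He pays $\Lambda-U+u_j(s)$, which proves property 4. ∎

## 4 Examples

Both examples have the following setting.

- There are two players with home at node 1, and the vehicle starts at node 2.
- The graph is complete, H1–H4 hold, and loops are ranked last.
- Costs are standard and are multiplied by 6 in the tables. A crossing then costs 6 on foot, 3 driving alone and 2 when shared.

We write a trip as a sequence of two-period slots. The entry $v$ means a lap from node 1 to node $v$, and a dash means waiting.

### 4.1 A case of a game without a pNE

Take three nodes and the trips
$$A=(2,3,-,-,-),\qquad B=(-,3,2,-,-),\qquad C=(-,-,-,3,3).$$

**Table 1.** Cost of the row trip against the column trip.

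| | $A$ | $B$ | $C$ |
|---|---|---|---|
| $A$ | 12 | 13 | **15** |
| $B$ | **10** | 20 | 21 |
| $C$ | 12 | **12** | 24 |

For example, in $(A,B)$ the first player fetches the vehicle for $6+3$, both share a lap for $2+2$, and the second drives a lap for $3+3$. Their costs are 13 and 10.

The unique best responses to $A,B,C$ are $B,C,A$, respectively. No pair of trips are best responses to each other, so there is no pNE.

### 4.2 A case of a non-FIP game satisfying H1–H5

Add node 4 and append a lap to node 4 to each of $A,B,C$. Add a trip $P$ that goes to node 4 in the first period, waits there, and returns in the last period.

**Table 2.** Cost of the row trip against the column trip.

| | $A$ | $B$ | $C$ | $P$ |
|---|---|---|---|---|
| $A$ | 16 | 17 | 19 | 20 |
| $B$ | 14 | 24 | 25 | 26 |
| $C$ | 16 | 16 | 36 | 36 |
| $P$ | 8 | 8 | 12 | 12 |

Let $r$ be the final edge $4\to1$. Every trip contains $r$, so $r$ is necessary. A player rides exactly $r$ precisely when he plays $P$ against $A$ or $B$, and $P$ is then his cheapest trip. Hence $r$ is sufficient, and H5 holds with the set $\{r\}$. Nevertheless,
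$$(A,B)\to(C,B)\to(C,A)\to(B,A)\to(B,C)\to(A,C)\to(A,B)$$
is an improvement cycle.

This game has no ordinal potential, contrary to the proof of Theorem 3 in [1], and it does not have the FIP in the sense of [3]. The example does not contradict the weaker reading of that theorem in which players always choose best responses.
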